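# The Price of Spectral Norm Regularization for Orthonormal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPORE formulation of Shivanna et al. [1] seeks an orthonormal representation of a graph with both a large margin and a small spectral norm. It has not been known how far these two goals are compatible. The best inverse squared margin is the Lovász number $\vartheta$, while on $n$ vertices a spectral norm of $\lambda$ forces the inverse squared margin to be at least $n/\lambda$. We show that these are essentially the only obstructions. For $1\le\lambda\le n-\vartheta+1$, every graph has a representation with spectral norm at most $\lambda$ and inverse squared margin at most
$$\vartheta-1+\frac{n-\vartheta+1}{\lambda}.$$
The bound is attained for every $n$, every such $\lambda$ and every integer $\vartheta$. Up to a constant factor, the same trade-off can be enforced by deleting edges. In particular, every graph $G$ has a spanning subgraph $H$ with $\vartheta(H)\le2\vartheta(G)$ and $\vartheta(H)\vartheta(\bar H)<6.33\,n$. As an application, we obtain a label-independent embedding on which the SVM tolerates a constant fraction of adversarial vertices. For $M$ graphs, we show that the term $n/\lambda$ becomes $Mn/\lambda$.

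## 1 Introduction

In graph transduction, a learner sees a graph together with the labels of a few vertices, and must predict the remaining labels. A well-studied approach places the vertices on a unit sphere and trains an SVM there [3, 4]. Orthonormal representations [2] suit this purpose, since their best margin is given by the Lovász $\vartheta$ function [5].

To be precise, let $G=(V,E)$ be a simple graph with $V=[n]$ and labels $\mathbf y\in\{\pm1\}^n$, observed on a set $S$ of size $m$. An *orthonormal embedding* assigns unit vectors $\mathbf u_i$ to the vertices so that distinct non-adjacent vertices get orthogonal vectors. The Gram matrices of these embeddings form the elliptope $\mathcal K(G)$. Shivanna et al. [1] proposed to choose the embedding by solving **SPORE**:
$$\Psi_{C,\beta}(G,\mathbf y_S)=\min_{\mathbf K\in\mathcal K(G)}\omega_C(\mathbf K,\mathbf y_S)+\beta\lambda_1(\mathbf K),\tag{1}$$
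where
$$\omega_C(\mathbf K,\mathbf y_S)=\min_{\mathbf h}\ \tfrac12\|\mathbf h\|^2+C\sum_{i\in S}(1-y_i\mathbf h^\top\mathbf u_i)_+ .\tag{2}$$

Their analysis bounds $\lambda_1(\mathbf K)$ by its largest possible value, $\vartheta(\bar G)$, and then uses $\vartheta(G)\vartheta(\bar G)=n$. This identity holds for vertex-transitive graphs [2], but it fails in general. Let $G_{n,k}$ consist of a clique on $n-k+1$ vertices and $k-1$ isolated vertices. Its product is $k(n-k+1)$, which can exceed $n^2/4$. Moreover, every embedding of $G_{n,k}$ with the best margin maps the clique to a single point, and so has the worst spectral norm.

The two terms of (1) can therefore conflict, and we ask: *how much margin must be given up to bring the spectral norm down to $\lambda$?*

**Contributions.**

- We answer the question for all graphs, with upper and lower bounds that are both attained and differ by a factor of at most two (Theorem 1).
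- We show that partitioning the graph achieves the same trade-off up to a constant. Once the edges between parts are deleted, *every* embedding has small spectral norm (Theorem 3).
- We determine the value of SPORE within a factor of two (Corollary 4). We also show that a small spectral norm gives the SVM a robustness that a large margin alone does not (Theorem 5).
- We show that with $M$ graphs the price grows by a factor of $M$, and that this factor is optimal (Theorem 6).

**Notations.** We write $\bar G$ for the complement of $G$, $G[W]$ for an induced subgraph, and $\mathbf 1_W$ for the indicator vector of $W$. The largest eigenvalue is $\lambda_1$, the semidefinite order is $\preceq$, and the entrywise product is $\circ$. The symbol $\oplus$ denotes concatenation of vectors, $\mathbf e_i$ is a standard basis vector, and $(a)_+=\max(a,0)$.

**Related work.** For integer $\lambda$, cutting up the cliques of a clique cover gives spectral norm at most $\lambda$ and inverse squared margin at most $\chi(\bar G)+n/\lambda$. This argument does not reach $\vartheta(G)$, which can be polynomially smaller than $\chi(\bar G)$.

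The closest result is due to Coutinho and Higino [8, Lemma 1.2], who lift the entropy splitting theorem of Csiszár et al. [7] to matrices. Applied to $\bar G$ with the uniform distribution, their lemma gives a symmetric matrix $\mathbf P$, vanishing on the non-edges of $G$, such that
$$\tfrac1n\mathbf 1\mathbf 1^\top\preceq\mathbf P\preceq\mathbf I,\qquad\operatorname{tr}\mathbf P\le\vartheta(G).\tag{3}$$
Thus margin and spectral norm do not conflict if only the *trace* of the kernel is normalized. The graph $G_{n,k}$ shows that they do conflict on the unit sphere, and we determine the extent of the conflict. Our first step uses a shifted form of the logarithmic potential behind [7, 8].

Our partition argument uses an optimization problem that also describes the $k$-fold theta body of [9]; see [8, Theorem 2.8]. Passing to a large subset whose indicator has small dual norm is an idea from Banach space theory, where Dilworth et al. [10] use it for democratic bases. We assume no such symmetry, and we need a full partition at a prescribed scale. The generalization analysis uses the standard leave-one-out argument [3, 11].

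**Preliminaries.** For a Gram matrix $\mathbf K$ of vectors $\mathbf u_i$ and weights $\mathbf w\in\mathbb R^n_+$, let
$$\bar\omega(\mathbf K,\mathbf w)=\min\{\|\mathbf h\|^2:\mathbf h^\top\mathbf u_i\ge\sqrt{w_i}\ \ \forall i\},$$
with value $\infty$ if there is no feasible $\mathbf h$. Define
$$\vartheta(G,\mathbf w)=\min_{\mathbf K\in\mathcal K(G)}\bar\omega(\mathbf K,\mathbf w),\qquad \vartheta_{\le\lambda}(G,\mathbf w)=\min_{\mathbf K\in\mathcal K(G),\ \lambda_1(\mathbf K)\le\lambda}\bar\omega(\mathbf K,\mathbf w).$$
We omit $\mathbf w$ when $\mathbf w=\mathbf 1$. Then $\bar\omega(\mathbf K)$ is the inverse squared margin and $\vartheta(G)$ is the Lovász number. Labels play no role in these minima, because replacing $\mathbf u_i$ by $y_i\mathbf u_i$ preserves orthogonality and the spectrum.

We use three facts from [2]:

- $\vartheta(G)$ is at least the independence number of $G$.
- $\max_{\mathbf K\in\mathcal K(G)}\lambda_1(\mathbf K)=\vartheta(\bar G)$.
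- $\vartheta(G)\vartheta(\bar G)=n$ when $G$ is vertex-transitive.

Finally, since $\lambda_1(\mathbf K)=\max_{\|\mathbf h\|=1}\sum_i(\mathbf h^\top\mathbf u_i)^2$, we have
$$\bar\omega(\mathbf K)\,\lambda_1(\mathbf K)\ge n.\tag{4}$$

## 2 Margin Bound for Orthonormal Embeddings of Small Spectral Norm

This section states the main result. The full proof is in the supplementary material, Section B.

**Theorem 1** (Margin bound). *Let $G$ be a simple graph on $n$ vertices, let $\vartheta=\vartheta(G)$, and let $\lambda\ge1$. Then*
$$\max\Big\{\vartheta,\frac n\lambda\Big\}\ \le\ \vartheta_{\le\lambda}(G)\ \le\ \max\Big\{\vartheta,\ \vartheta-1+\frac{n-\vartheta+1}{\lambda}\Big\}.\tag{5}$$
*For every $\lambda$, the lower bound is attained by all vertex-transitive graphs, and the upper bound by all the graphs $G_{n,k}$ with $k\in[n]$.*

*Proof.* (*Sketch*) We tilt each vector towards a private direction. Given $s_i\in[0,1]$, put
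$$\mathbf u_i'=s_i\mathbf u_i\oplus\sqrt{1-s_i^2}\,\mathbf e_i,\qquad \mathbf K'=\mathbf D\mathbf K\mathbf D+\mathbf I-\mathbf D^2,\qquad \mathbf D=\operatorname{Diag}(\mathbf s).\tag{6}$$
This is again an orthonormal embedding. A concave program determines how far each vertex must be tilted to ensure $\lambda_1(\mathbf K')\le\lambda$. The lost margin is recovered partly by starting from an embedding that favours the tilted vertices, and partly through the private directions. A two-variable inequality balances these costs when $\lambda\ge2$. For $\lambda<2$, a packing of edges and triangles suffices. $\square$

In particular, $\vartheta_{\le\lambda}(G)\le\vartheta+n/\lambda$. It follows that (4) is nearly tight on every graph, at a margin comparable to the best one.

**Corollary 2.** *For every $G$ and $\delta>0$, some $\mathbf K\in\mathcal K(G)$ satisfies*
$$\bar\omega(\mathbf K)\le(1+1/\delta)\,\vartheta(G)\qquad\text{and}\qquad\bar\omega(\mathbf K)\,\lambda_1(\mathbf K)\le(1+\delta)\,n.$$

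*Proof.* If $\delta n\ge\vartheta$, apply Theorem 1 with $\lambda=\delta n/\vartheta$. Otherwise take $\mathbf K=\mathbf I$. $\square$

## 3 Spectral Norm Control by Graph Partitioning

Theorem 1 finds one good point in the elliptope. The analysis in [1] asks for more, namely that the whole elliptope have small spectral norm. This can be arranged by deleting edges (supplementary material, Section C).

**Theorem 3.** *Let $c_0=2e/(e-1)<3.164$. For every graph $G$ on $n$ vertices and every $\lambda\ge1$, there is a partition $V=V_1\cup\dots\cup V_r$ such that the disjoint union $H$ of the graphs $G[V_j]$ satisfies*
$$\vartheta(\bar H)\le\lambda\qquad\text{and}\qquad\vartheta(H)\le\vartheta(G)+c_0\frac n\lambda.$$
*The statement is false with any constant below $2$ in place of $c_0$.*

Taking $\lambda=c_0n/\vartheta(G)$ and using (4), we obtain
$$\vartheta(H)\le2\vartheta(G),\qquad n\le\vartheta(H)\,\vartheta(\bar H)<6.33\,n.$$
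So Lovász's identity for vertex-transitive graphs holds up to an absolute constant in a spanning subgraph of every graph, at the cost of doubling $\vartheta$.

## 4 SPORE Value and Generalization Analysis

We now return to (1). The proofs for this section are in the supplementary material, Section D.

**Corollary 4.** *Let $C\ge1$, $0<\beta\le m/2$ and $\vartheta_S=\vartheta(G[S])$. Then*
$$\Psi_{C,\beta}(G,\mathbf y_S)=\min_{\lambda\ge1}\Big\{\tfrac12\vartheta_{\le\lambda}(G[S])+\beta\lambda\Big\},$$
*and hence*
$$\max\Big\{\frac{\vartheta_S}2,\sqrt{2\beta m}\Big\}\le\Psi_{C,\beta}(G,\mathbf y_S)\le\frac{\vartheta_S}2+\sqrt{2\beta m}.$$

The estimate in [1] is $\vartheta(G)/2+\beta\vartheta(\bar G)$, which can be larger by an unbounded factor.

The value in Corollary 4 does not depend on the labels, so it cannot certify generalization. Some assumption on the labels is needed, although [1, Theorem 4] is stated without one. Indeed, on the complete graph with uniformly random labels, every rule that outputs labels has expected error $1/2$.

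We therefore fix the kernel before drawing $S$, and measure how well the labels respect the graph. Let $\nu=\nu(G,\mathbf y)$ be the smallest fraction of vertices whose removal leaves no edge between opposite labels. The removed vertices may have arbitrary labels and arbitrary edges. This vertex-cover measure of noise also appears in nearest-neighbour classification [12].

Given the minimizer $\mathbf h$ of (2), clip $\mathbf h^\top\mathbf u_j$ to a value $\hat y_j\in[-1,1]$, and predict $+1$ with probability $(1+\hat y_j)/2$. Let $er_{\bar S}$ be the resulting error rate on $V\setminus S$.

**Theorem 5.** *Let $\mathbf K\succeq0$ have trace $n$ and vanish on the non-edges of $G$. Suppose that $t=\bar\omega(\mathbf K)$ satisfies $t\lambda_1(\mathbf K)\le(1+\delta)n$. Let $S$ be a uniformly random set of size $m<n$, and let $C=\sqrt{t/(2m+2)}$. Then, for every $\mathbf y$,*
$$\mathbb E\,er_{\bar S}\le\nu+\frac\delta4+\sqrt{\frac t{2m+2}}.$$

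For $m\ge\vartheta$, Corollary 2 with $\delta=(\vartheta/m)^{1/3}$ gives a single orthonormal embedding for which
$$\mathbb E\,er_{\bar S}\le\nu+\tfrac54(\vartheta/m)^{1/3}\qquad\text{for all }\mathbf y.\tag{7}$$
If the unit sphere is not required, the kernel $n\mathbf P/\operatorname{tr}\mathbf P$ from (3) has $\delta=0$ and $t\le\vartheta$. It gives the bound $\nu+\sqrt{\vartheta/(2m)}$.

The coefficient of $\nu$ cannot be reduced. On the complete graph, let each label be $-1$ independently with probability $p\le1/2$. Then $\mathbb E\,\nu\le p$, while every learner has expected error at least $p$. We do not claim that the dependence on $\vartheta/m$ is optimal.

Some control of the spectral norm is necessary. Section D gives embeddings with the best possible margin on which $\nu$ is arbitrarily small, yet the error is close to $1/2$ for every $C$.

## 5 Multiple Graph Transduction

Let $\mathbb G=\{G^{(1)},\dots,G^{(M)}\}$ be graphs on $V$. The MKL-SPORE formulation of [1] uses a convex combination $\sum_k\eta_k\mathbf K^{(k)}$ with $\mathbf K^{(k)}\in\mathcal K(G^{(k)})$, and penalizes $\max_k\lambda_1(\mathbf K^{(k)})$. As in [1], let $\vartheta(\mathbb G)$ be the minimum of $\bar\omega$ over all such combinations. Let $\vartheta_{\le\lambda}(\mathbb G)$ be the minimum when $\lambda_1(\mathbf K^{(k)})\le\lambda$ for all $k$. We prove the following in the supplementary material, Section E.

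**Theorem 6.** *For every $\mathbb G$ and $\lambda\ge1$,*
$$\max\Big\{\vartheta(\mathbb G),\frac n\lambda\Big\}\le\vartheta_{\le\lambda}(\mathbb G)\le\Big(\sqrt{\vartheta(\mathbb G)}+\sqrt{Mn/\lambda}\Big)^2.$$
*If $M$ divides $n$, there is a family with $\vartheta(\mathbb G)\le M^2$ and $\vartheta_{\le\lambda}(\mathbb G)\ge Mn/(M+\lambda-1)$ for all $\lambda\ge1$.*

Taking $\lambda=\sqrt n\to\infty$ shows that the factor $M$ in the upper bound cannot be replaced by any smaller number.

## 6 Conclusion

On every graph, the best inverse squared margin at spectral norm $\lambda$ is within a factor of two of $\vartheta+n/\lambda$. For integer $\vartheta$, the exact worst case is a clique with isolated vertices. Partitioning the graph achieves the same order, and the embeddings of Corollary 2 make the SVM robust to adversarial vertices. Two refinements remain open: the exact worst case for non-integer $\vartheta$, and the best constant in Theorem 3, which lies between $2$ and $2e/(e-1)$.

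## References

[1] R. Shivanna, B. Chatterjee, R. Sankaran, C. Bhattacharyya and F. Bach. Spectral norm regularization of orthonormal representations for graph transduction. *NIPS*, 2015.

[2] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25:1–7, 1979.

[3] R. K. Ando and T. Zhang. Learning on graph with Laplacian regularization. *NIPS*, 2006.

[4] R. Shivanna and C. Bhattacharyya. Learning on graphs using orthonormal representation is statistically consistent. *NIPS*, 2014.

[5] V. Jethava, A. Martinsson, C. Bhattacharyya and D. Dubhashi. Lovász $\vartheta$ function, SVMs and finding dense subgraphs. *JMLR*, 14, 2013.

[6] M. Grötschel, L. Lovász and A. Schrijver. Relaxations of vertex packing. *J. Combin. Theory Ser. B*, 40:330–343, 1986.

[7] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10:27–40, 1990.

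[8] G. Coutinho and L. Higino. A lifted entropy splitting lemma and applications. arXiv:2610.40145, 2026.

[9] M. K. Carli Silva, G. Coutinho, T. Oliveira and L. Tunçel. On some $k$-fold generalizations of Lovász theta and their sandwich theorems. arXiv:2609.06312, 2026.

[10] S. J. Dilworth, D. Kutzarova, E. Odell, Th. Schlumprecht and A. Zsák. Renorming spaces with greedy bases. arXiv:1403.3777, 2014.

[11] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

[12] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inform. Theory*, 60, 2014.

# Supplementary Material

## A Preliminaries

Quadratic programming duality gives
$$\bar\omega(\mathbf K,\mathbf w)=\sup_{\alpha\ge0}\ \big(2\alpha^\top\sqrt{\mathbf w}-\alpha^\top\mathbf K\alpha\big).$$
Hence $\bar\omega$ is additive over the blocks of a block-diagonal matrix. It is also lower semicontinuous in $\mathbf K$, so its minima over compact sets are attained.

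We use two standard properties of the weighted theta function [6].

**(P1)** *The map $\mathbf w\mapsto\vartheta(G,\mathbf w)$ is monotone, positively homogeneous and subadditive, and $\max_iw_i\le\vartheta(G,\mathbf w)\le\|\mathbf w\|_1$. In particular it is continuous. Also, $\vartheta(G,\mathbf 1_W)=\vartheta(G[W])$.*

For subadditivity, take solutions $(\mathbf u,\mathbf h)$ and $(\mathbf u',\mathbf h')$ for $\mathbf w$ and $\mathbf w'$. Use $\mathbf h\oplus\mathbf h'$ with the vectors $\sqrt{p_i}\,\mathbf u_i\oplus\sqrt{1-p_i}\,\mathbf u_i'$, where $p_i=w_i/(w_i+w_i')$ and $0/0=1$. For the last claim, extend an embedding of $G[W]$ by new orthonormal vectors. The other claims are immediate.

**(P2)** *If $a_i=(\mathbf h^\top\mathbf u_i)^2$ for an embedding of $G[W]$, and $a_i=0$ outside $W$, then $\vartheta(G,\mathbf a)\le\|\mathbf h\|^2$.*

To see this, change signs so that $\mathbf h^\top\mathbf u_i\ge0$, and extend the embedding as above.

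## B Margin Bound

We first treat $\lambda\ge2$, allowing weights for later use. Put $\varepsilon=1/\lambda\le1/2$ and $\tau=1-\varepsilon$.

**Lemma 7.** *Let $\mathbf w\ge\mathbf 1$. There is $\mathbf z\in\mathbb R_+^n$ such that, with $\rho=\vartheta(G,\mathbf w\circ\mathbf z)$:*

*(a) $\mathbf K\preceq\lambda\operatorname{Diag}(\mathbf 1+\mathbf z)$ for every $\mathbf K\in\mathcal K(G)$;*

*(b) $z_i\le\rho$ for all $i$, and $\sum_i\frac{w_iz_i}{1+z_i}=\lambda\rho$.*

*Proof.* Let $\mathbf z$ maximize
$$\Phi(\mathbf z)=\sum_iw_i\log(1+z_i)-\lambda\vartheta(G,\mathbf w\circ\mathbf z)$$
over $\mathbb R^n_+$. By (P1), $\vartheta(G,\mathbf w\circ\mathbf z)\ge\max_iz_i$. So a maximizer exists, and $z_i\le\rho$. The derivative of $\gamma\mapsto\Phi(\gamma\mathbf z)$ vanishes at $\gamma=1$, which gives the identity in (b).

For (a), take an embedding with Gram matrix $\mathbf K$ and a unit vector $\mathbf h$, and let $a_i=(\mathbf h^\top\mathbf u_i)^2$. Replace each $z_i$ by $z_i+\gamma a_i/w_i$, with $\gamma>0$. By (P1) and (P2), the change in $\Phi$ is at least
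$$\gamma\Big(\sum_i\frac{a_i}{1+z_i}-\lambda\Big)-O(\gamma^2).$$
Maximality forces $\sum_i(\mathbf h^\top\mathbf u_i)^2/(1+z_i)\le\lambda$. Thus the Gram matrix of the vectors $\mathbf u_i/\sqrt{1+z_i}$ is at most $\lambda\mathbf I$, which is (a). $\square$

For $\rho>0$, define
$$x_0=\frac{\varepsilon}{1+\rho},\qquad\mu=\frac{\rho+x_0}{1-x_0},\qquad\text{so that}\quad1+\mu=\frac{1+\rho}{1-x_0}.$$

**Lemma 8.** *For $0\le z\le\rho$ and $0\le x\le1$,*
$$F(z,x):=(1-x)\Big(\frac1{\tau+zx}-1\Big)+\frac{\mu zx}\rho-\frac{(1+\mu)\varepsilon z}{\rho(1+z)}\ \ge\ 0.$$

*Proof.* We check two sides of the rectangle and then interpolate.

On the side $z=\rho$, the function $F(\rho,\cdot)$ is convex, because $(1-x)/(\tau+\rho x)$ is convex and the other terms are affine. Since $\tau+\rho x_0=1-x_0$, we have
$$F(\rho,x_0)=x_0+\mu x_0-(1+\mu)x_0=0,\qquad\partial_xF(\rho,x_0)=-\frac{x_0+\rho}{1-x_0}+\mu=0.$$
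Hence $F(\rho,x)\ge0$.

On the side $x=1$,
$$F(z,1)\ge\frac z\rho\big(\mu-(1+\mu)\varepsilon\big)=\frac z{1-x_0}\Big(1-\varepsilon\,\frac{2+\rho}{1+\rho}\Big)\ge0,$$
where the last step uses $\varepsilon\le1/2$.

Now fix $q\in(0,\rho]$. For $x\in[q/\rho,1]$,
$$F(q/x,x)=(1-x)\Big(\frac1{\tau+q}-1\Big)+\frac{\mu q}\rho-\frac{(1+\mu)\varepsilon q}{\rho(q+x)}.$$
This is concave in $x$, and the two endpoints lie on the sides already checked. So $F\ge0$ whenever $zx>0$. The remaining points follow by continuity. $\square$

**Lemma 9.** *Let $0\le z\le\rho$ and $\phi=\tau(1+\mu z/\rho)$. There are $s,r\ge0$ such that*
$$s^2\le\frac\tau{\tau+z},\qquad s\sqrt\phi+r\sqrt{1-s^2}\ge1,\qquad r^2\le\varepsilon-\frac{\tau(1+\mu)\varepsilon z}{\rho(1+z)}.$$

*Proof.* Let $d=\sqrt{\tau/(\tau+z)}$ and
$$g(x)=\frac{x}{d^2+(1-d^2)x}=1-\frac{\tau(1-x)}{\tau+zx}.$$
Choose $s$, $r$ and an auxiliary point $x\in[0,1]$ as follows.

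| Case | $s$ | $r$ | $x$ |
|---|---|---|---|
| $\phi\le d^2$ | $\sqrt\phi$ | $\sqrt{1-\phi}$ | $1$ |
| $d^2<\phi<d^{-2}$ | $d$ | $\dfrac{1-d\sqrt\phi}{\sqrt{1-d^2}}$ | $\dfrac{d/\sqrt\phi-d^2}{1-d^2}$ |
| $\phi\ge d^{-2}$ | $d$ | $0$ | $0$ |

In each case the first two required inequalities hold, and $r^2=g(x)-\phi x$. In the middle case this identity follows from $g(x)=x\sqrt\phi/d$. Substituting the expressions for $g$ and $\phi$ gives
$$\varepsilon-\frac{\tau(1+\mu)\varepsilon z}{\rho(1+z)}-\big(g(x)-\phi x\big)=\tau F(z,x),$$
which is nonnegative by Lemma 8. $\square$

**Proposition 10.** *Let $\lambda\ge2$. If $\mathbf w\ge\mathbf 1$, then*
$$\vartheta_{\le\lambda}(G,\mathbf w)\le\max\big\{\vartheta(G,\mathbf w),\ \tau(\vartheta(G,\mathbf w)-1)+\varepsilon\|\mathbf w\|_1\big\}.\tag{8}$$
*For every $\mathbf w\ge0$,*
$$\vartheta_{\le\lambda}(G,\mathbf w)\le\vartheta(G,\mathbf w)+\|\mathbf w\|_1/\lambda.\tag{9}$$

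*Proof.* Take $\mathbf z$ and $\rho$ from Lemma 7. If $\rho=0$, then $\mathbf z=0$. Every embedding then has spectral norm at most $\lambda$, and (8) holds.

Suppose $\rho>0$. Let $\phi_i,s_i,r_i$ be given by Lemma 9 for $z=z_i$. By (P1),
$$\vartheta(G,\mathbf w\circ\phi)\le\tau\big(\vartheta(G,\mathbf w)+\mu\big).$$
Take an optimal embedding $\mathbf u$, with Gram matrix $\mathbf K$, and an optimal vector $\mathbf h$ for the weights $\mathbf w\circ\phi$. Form $\mathbf u'$ by (6), and put $\mathbf h'=\mathbf h\oplus(\sqrt{w_i}\,r_i)_{i\in V}$.

The margin constraints hold, since
$$\mathbf h'^\top\mathbf u_i'\ge\sqrt{w_i}\Big(s_i\sqrt{\phi_i}+r_i\sqrt{1-s_i^2}\Big)\ge\sqrt{w_i}.$$
By Lemma 7(a), $\mathbf K'$ is at most the diagonal matrix with entries
$$1+s_i^2\big(\lambda(1+z_i)-1\big)=1+\lambda s_i^2(\tau+z_i)\le1+\lambda\tau=\lambda.$$
Finally, by Lemma 7(b),
$$\|\mathbf h'\|^2\le\tau\big(\vartheta(G,\mathbf w)+\mu\big)+\varepsilon\|\mathbf w\|_1-\frac{\tau(1+\mu)\varepsilon}{\rho}\,\lambda\rho=\tau\big(\vartheta(G,\mathbf w)-1\big)+\varepsilon\|\mathbf w\|_1.$$
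This proves (8).

By scaling, (9) follows for strictly positive $\mathbf w$. For general $\mathbf w\ge0$, use $\vartheta_{\le\lambda}(G,\mathbf w)\le\vartheta_{\le\lambda}(G,\mathbf w+\gamma\mathbf 1)$ and let $\gamma\downarrow0$. $\square$

### Proof of Theorem 1

The lower bound follows from the definitions and (4). For $\lambda\ge2$, the upper bound is (8) with $\mathbf w=\mathbf 1$.

*The range $1\le\lambda<2$.* If $G$ has no edges, then $\mathcal K(G)=\{\mathbf I\}$ and the bound is trivial. Otherwise choose vertex-disjoint edges and triangles covering as many vertices as possible. The uncovered set $X$ is independent.

Some covered vertex has no neighbour in $X$. Indeed, if a vertex of a chosen triangle had such a neighbour, the triangle could be replaced by two edges. If both ends of a chosen edge had such neighbours, the edge could be replaced by two edges or by a triangle. Either change would cover more vertices. Thus $G$ has an independent set of size $|X|+1$, and $|X|\le\vartheta-1$.

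On each chosen clique, of size $q\in\{2,3\}$, set the off-diagonal entries of $\mathbf K$ to $(\lambda-1)/(q-1)\in[0,1]$. Set all other off-diagonal entries to zero. Each such block is positive semidefinite, with largest eigenvalue $\lambda$ and eigenvector $\mathbf 1$. The vector $\lambda^{-1}\sum_i\mathbf u_i$, summed over the block, shows that the block has $\bar\omega\le q/\lambda$. Therefore
$$\bar\omega(\mathbf K)\le|X|+\frac{n-|X|}\lambda\le\vartheta-1+\frac{n-\vartheta+1}\lambda.$$

*Equality in the upper bound.* We have $\vartheta(G_{n,k})=k$. Every matrix in $\mathcal K(G_{n,k})$ is block diagonal. The isolated vertices contribute $k-1$ to $\bar\omega$. By (4), the clique contributes at least $(n-k+1)/\lambda$.

*Equality in the lower bound.* Let $G$ be vertex-transitive, and let $(\mathbf u,\mathbf h)$ attain $\vartheta$. This embedding has spectral norm at most $\vartheta(\bar G)=n/\vartheta$, which settles the range $\lambda\ge n/\vartheta$.

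For smaller $\lambda$, write $\lambda=pn/\vartheta+1-p$ with $p\in[0,1]$. Apply (6) with all $s_i=\sqrt p$, so that $\lambda_1(\mathbf K')\le\lambda$. The vector
$$\frac1\lambda\Big(\sqrt p\,\frac n\vartheta\,\mathbf h\oplus\sqrt{1-p}\,\mathbf 1\Big)$$
is feasible and has squared norm $n/\lambda$. $\square$

## C Graph Partitioning

Fix $\lambda\ge1$ and write $\theta(W)=\vartheta(G,\mathbf 1_W)$. Call a nonempty set $W$ *light* if every matrix in $\mathcal K(G[W])$ has spectral norm at most $\lambda$. Call it *dense* if $\theta(W)\le2|W|/\lambda$.

**Lemma 11.** *Let $W\ne\emptyset$ have no dense proper subset. Then $W$ is the disjoint union of a light set $R$ and a set $T$ such that*
$$|T|\le|W|/e\qquad\text{and}\qquad\theta(T)\le|W|/\lambda.$$

*Proof.* Let $N=|W|$. If $N=1$, take $R=W$. Otherwise, let $\mathbf w$ maximize $\|\mathbf w\|_1-\lambda\vartheta(G,\mathbf w)$ over vectors in $[0,1]^n$ supported on $W$. Put
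$$T=\{i:w_i=1\},\qquad R=W\setminus T,\qquad q=\|\mathbf w\|_1/2.$$
Comparison with the zero vector gives $\vartheta(G,\mathbf w)\le2q/\lambda$. Hence $\theta(T)\le2q/\lambda\le N/\lambda$.

*The set $T$ is small.* Assume $T\ne\emptyset$, and number $W$ so that $1=w_1\ge\dots\ge w_N$. For $k<N$, the set $[k]$ is not dense, while $w_k\theta([k])\le\vartheta(G,\mathbf w)\le2q/\lambda$. Therefore
$$w_k<q/k\qquad(1\le k<N).\tag{10}$$
In particular $q>1$, so $N\ge2q>2$. If $N=3$, then (10) gives $2q\le1+2w_2<1+q$, a contradiction. Thus $N\ge4$ and $q\le N/2\le N-2$.

Let $\psi(x)=\min(1,q/x)$. For $k\le N-2$ we have $w_k\le\psi(k)\le\int_{k-1}^k\psi$. Since $\psi$ is convex on $[N-2,N]$, we also have $w_{N-1}+w_N\le2\psi(N-1)\le\int_{N-2}^N\psi$. Summing,
$$2q\le\int_0^N\psi=q+q\log(N/q),$$
so $q\le N/e$. By (10), $w_{N-1}<1$, and hence $|T|<N$. Applying (10) with $k=|T|$ gives $|T|<q\le N/e$.

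*The set $R$ is light.* Take an embedding of $G[R]$ and a unit vector $\mathbf h$. Let $a_i=(\mathbf h^\top\mathbf u_i)^2$ on $R$, and $a_i=0$ elsewhere. For small $\gamma>0$, the vector $\mathbf w+\gamma\mathbf a$ is feasible. By (P1) and (P2), moving to it changes the objective by at least $\gamma(\|\mathbf a\|_1-\lambda)$. Maximality gives $\sum_{i\in R}(\mathbf h^\top\mathbf u_i)^2\le\lambda$, as required. $\square$

### Proof of Theorem 3

We remove light parts in two phases. Each application of Lemma 11 satisfies $|W|\le\frac e{e-1}|R|$.

*Phase 1.* While the remaining vertices contain a dense set, choose an inclusion-minimal dense set $W$ among them. Apply Lemma 11, and remove $R$ as a part. Its cost is
$$\theta(R)\le\theta(W)\le2|W|/\lambda\le c_0|R|/\lambda.$$

*Phase 2.* The remaining set $W_0$ has no dense subset. While $W_j\neq\emptyset$, apply Lemma 11 to write $W_j=R_j\cup W_{j+1}$, and remove the light set $R_j$ as a part. We have $\theta(R_0)\le\vartheta(G)$. Each later part is charged to its predecessor:
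$$\theta(R_{j+1})\le\theta(W_{j+1})\le|W_j|/\lambda\le c_0|R_j|/\lambda.$$

The parts are disjoint, so their $\theta$-values sum to at most $\vartheta(G)+c_0n/\lambda$. The set $\mathcal K(H)$ consists of the block-diagonal matrices with blocks in the sets $\mathcal K(G[V_j])$. Hence $\vartheta(H)$ equals this sum. Since every part is light, $\vartheta(\bar H)\le\lambda$.

For the last assertion, let $G$ be complete and $\lambda<2$. All parts must be singletons, so $\vartheta(H)=n$. Letting $n\to\infty$ and $\lambda\uparrow2$ shows that the constant must be at least $2$. $\square$

## D SPORE Value and Generalization

### Proof of Corollary 4

Take an embedding attaining $\vartheta_{\le\lambda}(G[S])$. Multiply each $\mathbf u_i$ by $y_i$, and extend to $V$ by new orthonormal vectors. This shows that $\Psi_{C,\beta}\le\frac12\vartheta_{\le\lambda}(G[S])+\beta\lambda$.

Conversely, take any $\mathbf K\in\mathcal K(G)$ and any $\mathbf h$, and put $\lambda=\lambda_1(\mathbf K)\ge1$. For $i\in S$, let $s_i$ be $y_i\mathbf h^\top\mathbf u_i$ clipped to $[0,1]$. Apply (6) to the vectors $(y_i\mathbf u_i)_{i\in S}$. The new Gram matrix is at most $\lambda\mathbf D^2+\mathbf I-\mathbf D^2\preceq\lambda\mathbf I$.

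The vector $\mathbf h\oplus(\sqrt{1-s_i^2})_{i\in S}$ has inner product at least $1$ with every new vector. Moreover,
$$\tfrac12(1-s_i^2)\le1-s_i\le C(1-y_i\mathbf h^\top\mathbf u_i)_+.$$
Hence $\frac12\vartheta_{\le\lambda}(G[S])\le\omega_C(\mathbf K,\mathbf y_S)$, which proves the formula.

The lower estimate follows from (5) and $m/(2\lambda)+\beta\lambda\ge\sqrt{2\beta m}$. The upper estimate follows from (5) with $\lambda=\sqrt{m/(2\beta)}\ge1$. $\square$

### Proof of Theorem 5

Write $\ell_i(\mathbf h)=(1-y_i\mathbf h^\top\mathbf u_i)_+$.

*A classifier with small loss.* Let $B$ be a set of $\nu n$ vertices meeting all edges between opposite labels. The vectors of the positive vertices outside $B$ span a subspace orthogonal to that spanned by the negative vertices outside $B$. Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto these subspaces.

Let $\mathbf h_0$ attain $\bar\omega(\mathbf K)$, and put $\mathbf h^*=(\Pi_+-\Pi_-)\mathbf h_0$. Then $\|\mathbf h^*\|^2\le t$, and $y_i\mathbf h^{*\top}\mathbf u_i\ge1$ outside $B$. The spectral norm now controls the values on $B$:
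$$\sum_{i\in B}(\mathbf h^{*\top}\mathbf u_i)^2\le t\lambda_1(\mathbf K)-(n-|B|)\le(\nu+\delta)n.$$
By Cauchy–Schwarz,
$$\frac1n\sum_i\ell_i(\mathbf h^*)\le\nu+\sqrt{\nu(\nu+\delta)}\le2\nu+\frac\delta2.\tag{11}$$

*Leave-one-out.* Let $j$ be uniform in $V\setminus S$, and let $S^+=S\cup\{j\}$. Let $\mathbf h$ and $\mathbf h^+$ minimize (2) on $S$ and $S^+$ respectively. Both objectives are $1$-strongly convex, so
$$\|\mathbf h-\mathbf h^+\|^2\le C\big(\ell_j(\mathbf h)-\ell_j(\mathbf h^+)\big)\le C\|\mathbf u_j\|\,\|\mathbf h-\mathbf h^+\|.$$
It follows that $\ell_j(\mathbf h)\le\ell_j(\mathbf h^+)+CK_{jj}$. Optimality of $\mathbf h^+$ gives
$$\sum_{i\in S^+}\ell_i(\mathbf h^+)\le\frac t{2C}+\sum_{i\in S^+}\ell_i(\mathbf h^*).$$

The set $S^+$ is uniform among sets of size $m+1$, and given $S^+$, the vertex $j$ is uniform in it. Also $\mathbb EK_{jj}=1$. Taking expectations and using (11),
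$$\mathbb E\,\ell_j(\mathbf h)\le2\nu+\frac\delta2+\frac t{2C(m+1)}+C=2\nu+\frac\delta2+2C.$$
The randomized prediction at $j$ is wrong with probability at most $\ell_j(\mathbf h)/2$. $\square$

### The best margin alone does not give robustness

Fix an integer $p\ge3$. Join an independent set of size $p^2$ completely to a clique $Q$ whose size is a multiple of $2p$. Split $Q$ into $Q_0,Q_+,Q_-$ in the proportions $\frac2p,\ \frac12-\frac1p,\ \frac12-\frac1p$.

Embed the independent set as $\mathbf e_1,\dots,\mathbf e_{p^2}$. Let $\mathbf c=p^{-1}\sum_{j=1}^{p^2}\mathbf e_j$, and let $\mathbf e_0$ be a further orthonormal vector. Map $Q_0$ to $\mathbf c$, and map $Q_\pm$ to $\mathbf c/p\pm\sqrt{1-p^{-2}}\,\mathbf e_0$. The vector $p\mathbf c$ is feasible, so $\bar\omega=p^2=\vartheta$.

Label $Q_0$ by $-1$ and all other vertices by $+1$. Then $\nu\le2/p$.

Suppose $|S\cap Q_0|\ge m/p$. The SVM solution has the form $\mathbf h=\sum_{i\in S}\alpha_iy_i\mathbf u_i$ with $0\le\alpha_i\le C$. If $\mathbf h^\top\mathbf c>0$, then complementary slackness gives $\alpha_i=C$ throughout $S\cap Q_0$, and so
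$$\mathbf h^\top\mathbf c\le Cm/p-C|S\cap Q_0|\le0,$$
a contradiction. Thus $\mathbf h^\top\mathbf c\le0$. The scores on $Q_+$ and $Q_-$ then sum to at most zero, so their error probabilities sum to at least one.

Let $n\to\infty$ and then $m\to\infty$. The event $|S\cap Q_0|\ge m/p$ has probability tending to one. The expected error is therefore at least $\frac12-\frac1p-o(1)$, however $C$ is chosen. On the same graph and labels, the embedding in (7) has expected error at most $\frac2p+o(1)$.

## E Multiple Graph Transduction

### Proof of Theorem 6

The lower bound follows from (4) and the convexity of $\lambda_1$. For the upper bound, the case $M=1$ follows from Theorem 1. If $M\ge2$ and $\lambda<2$, identity kernels suffice. So assume $\lambda\ge2$.

*Splitting the margin.* A convex combination of kernels is the Gram matrix of the vectors $\bigoplus_k\sqrt{\eta_k}\,\mathbf u_i^{(k)}$. Take a combination and a vector $\bigoplus_k\mathbf h_k$ attaining $\vartheta(\mathbb G)$, and put $\mathbf g_k=\sqrt{\eta_k}\,\mathbf h_k$. Feasibility and Cauchy–Schwarz give
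$$\sum_k\mathbf g_k^\top\mathbf u_i^{(k)}\ge1\quad\forall i,\qquad\sum_k\|\mathbf g_k\|\le\sqrt{\vartheta(\mathbb G)}.$$
Define
$$p_{ik}=\frac{|\mathbf g_k^\top\mathbf u_i^{(k)}|}{\sum_l|\mathbf g_l^\top\mathbf u_i^{(l)}|},\qquad w_i^{(k)}=p_{ik}^2.$$
The denominators are at least $1$, so $\vartheta(G^{(k)},\mathbf w^{(k)})\le\|\mathbf g_k\|^2$ by (P1) and (P2). Also $\sum_kp_{ik}=1$, so $\sum_k\|\mathbf w^{(k)}\|_1\le n$.

*Recombining.* By (9), each $G^{(k)}$ has an embedding $\mathbf v^{(k)}$ of spectral norm at most $\lambda$, and a vector $\mathbf g_k'$, such that
$$\mathbf g_k'^\top\mathbf v_i^{(k)}\ge p_{ik}\quad\forall i,\qquad\|\mathbf g_k'\|\le\|\mathbf g_k\|+\sqrt{\|\mathbf w^{(k)}\|_1/\lambda}.$$
Let $Z=\sum_k\|\mathbf g'_k\|$, and combine these embeddings with the weights $\eta_k'=\|\mathbf g_k'\|/Z$. The vector $\bigoplus_k\mathbf g_k'/\sqrt{\eta_k'}$, with zero blocks where $\eta_k'=0$, is feasible and has norm $Z$. By Cauchy–Schwarz,
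$$Z\le\sqrt{\vartheta(\mathbb G)}+\sqrt{Mn/\lambda}.$$

*Sharpness.* Split $V$ into equal parts $V_1,\dots,V_M$. Let $G^{(k)}$ be a clique on $V_k$, with all other vertices isolated. In the $k$-th embedding, map $V_k$ to a single unit vector $\mathbf v_k$. With $\eta_k=1/M$, the vector $\bigoplus_k\sqrt M\,\mathbf v_k$ is feasible. Hence $\vartheta(\mathbb G)\le M^2$.

Any combination allowed in $\vartheta_{\le\lambda}(\mathbb G)$ is block diagonal, and its block on $V_k$ has spectral norm at most $1+\eta_k(\lambda-1)$. By (4) and Cauchy–Schwarz, its value of $\bar\omega$ is at least
$$\sum_k\frac{n/M}{1+\eta_k(\lambda-1)}\ge\frac{Mn}{M+\lambda-1}.\qquad\square$$
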